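\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cY}{\mathcal{Y}}\newcommand{\cJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rob}{\mathsf{R}}\newcommand{\Hel}{\mathsf{Hel}}\newcommand{\Inf}{\mathsf{I}}
\newcommand{\KL}{\mathsf{KL}}\newcommand{\TV}{\mathsf{TV}}\newcommand{\mm}{\mathbf{m}}
\newcommand{\Lv}{L_{\mathsf v}}\newcommand{\Ld}{L_{\mathsf d}}\newcommand{\db}{d^{\mathsf b}}

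\title{Distributionally Robust Offline Reinforcement Learning with General Function Approximation: Minimax Rates for Every $(s,a)$-Rectangular Uncertainty Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax error of distributionally robust offline reinforcement learning (RL) with general function approximation, for every $(s,a)$-rectangular uncertainty model, up to a universal constant and one factor of the horizon. The data need to cover only an optimal robust policy, with concentrability coefficient $C$. The learner has a policy class and a Bellman-complete value class, both of log-cardinality $\Lv$, and a class of log-cardinality $\Ld$ containing the dual multipliers of the robust Bellman backups. We show that the error is governed by a one-step modulus that weighs Hellinger distance against $\Lv$ and mutual information against $\Ld$. The upper bound is attained by a pessimistic algorithm that never estimates the transition kernel.

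The modulus can be evaluated for the usual uncertainty sets. At a fixed horizon, the Kullback--Leibler ball with a floor on the positive transition probabilities has sample complexity $\Theta(C\Lv/\varepsilon^2+C\Ld/\varepsilon)$. If only the worst-case likelihood ratios are bounded, the second term becomes $C\Ld/\varepsilon^{3/2}$, up to logarithms. It becomes $C\Ld/\varepsilon^2$ for total variation, CVaR and Wasserstein sets, and up to a logarithm for $\chi^2$ balls. The lower bounds hold even when the learner is given a class of complete transition models of log-cardinality $\Ld$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Offline reinforcement learning (RL) selects a policy from logged transitions. Its distributionally robust version also requires the policy to do well under every transition kernel in a prescribed set around the kernel that produced the log \citep{iyengar,nilim}. \citet{shichi} showed that, for Kullback--Leibler (KL) balls, this is possible with data that cover only an optimal robust policy. Their method estimates the kernel one state-action pair at a time. Among the problems they left open are model-free learning under partial coverage and the treatment of other uncertainty sets.

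When states are too numerous to recur in the data, the learner must rely on function classes. A robust Bellman backup is usually computed through its dual, and the optimal multiplier changes from one state-action pair to the next. Model-free methods therefore use one class for values and a second class for multipliers \citep{rfqi,rpq}. The multiplier reflects how next-state values are spread, so the second class may have to be much richer than the first. The guarantees in these works charge the same price for both classes. We know of no lower bound that says whether this is necessary, which raises the following question.
\begin{itemize}
\item[] \emph{How many samples does robust offline RL with function approximation require, and how does the answer depend on the uncertainty set?}
\end{itemize}

\subsection{Challenges and premises in robust RL with function approximation}

Two obstacles separate this problem from its non-robust counterpart.
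\begin{itemize}
\item \emph{Pooling changes robust values.} Two next-state distributions can have the same robust value while their average has a smaller one. Samples from pairs with equal values cannot simply be pooled, as they are in least-squares regression.
\item \emph{Multipliers can be unstable.} The dual objective can be flat or nonsmooth, and its maximizer can lie on the boundary. An analysis that first estimates the multiplier needs assumptions that exclude these cases. We will see that these cases can determine the minimax rate.
\end{itemize}
Our approach rests on two principles.
\begin{itemize}
\item \emph{Testing.} We compare candidate value functions in pairs and keep a weight on each candidate multiplier function. At every sample, either the comparison makes progress or the correct multiplier function gains weight, in expectation. The total gain in log-weight is at most $\Ld$.
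\item \emph{Pessimism.} Each policy is scored by the lowest value that survives the tests, so that only an optimal policy needs to be covered.
\end{itemize}

\subsection{Main contributions}

We consider robust Markov decision processes (MDPs) with horizon $H$ and values normalized to $[0,1]$, and data consisting of $K$ transitions per step. No bound depends on the number of states or actions.
\begin{itemize}
\item We attach to every $(s,a)$-rectangular uncertainty model a modulus $\omega(u,v)$, defined from a single transition. It measures how far the robust value can move when the observable next-state distribution moves by $u$ in squared Hellinger distance and a hidden label carries $v$ nats of information about the next state.
\item We give an algorithm whose error is at most $161H\,\omega(C\Lv/K,\,C\Ld/K)$ (Theorem~\ref{thm:upper}).
\item We prove that, for every uncertainty model, every algorithm has error at least a universal constant times the same modulus, already at horizon two (Theorem~\ref{thm:lower}).
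\item We evaluate the modulus for the standard uncertainty sets (Theorems~\ref{thm:kl} and~\ref{thm:others}, and Table~\ref{tab:rates}). For KL, $\chi^2$ and conditional value-at-risk (CVaR) sets, we also show that the factor $H$ in the $\Lv$ term is necessary up to logarithms (Proposition~\ref{prop:horizon}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Uncertainty set & Condition & $\omega(u,v)$ & Sample complexity $K$\\
\midrule
KL & probability floor & $\sqrt u+v$ & $C(\Lv/\varepsilon^2+\Ld/\varepsilon)$\\
KL$^*$ & bounded likelihood ratios & $\sqrt u+v^{2/3}$ & $C(\Lv/\varepsilon^2+\Ld/\varepsilon^{3/2})$\\
$\chi^2$ ${}^*$ & none & $\sqrt u+\sqrt v$ & $C(\Lv+\Ld)/\varepsilon^2$\\
Total variation, CVaR, Wasserstein & none & $\sqrt u+\sqrt v$ & $C(\Lv+\Ld)/\varepsilon^2$\\
\bottomrule
\end{tabular}
\caption{Minimax rates for $\Ld\ge2\Lv$ and small $\varepsilon$. The horizon, the radius and the constant in the condition are held fixed. Upper and lower bounds match up to constants, except in starred rows, where they match up to logarithms.}
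\label{tab:rates}
\end{table}

\paragraph{Comparison with prior art.}
The closest guarantees are those of \citet{rfqi} for total variation (TV) balls and \citet{rpq} for divergence-regularized objectives. In the offline setting, both assume coverage of all policies and obtain an error of order $\sqrt{(\Lv+\Ld)/K}$. \citet{double} allow partial coverage for KL and TV balls, but use a class of complete models, and their error scales with the square root of its log-cardinality. Our results show that the square-root dependence on $\Ld$ is unavoidable for TV. For KL it can be improved to a term of order $\Ld/K$ under a probability floor. The ordering of the sets also differs from the tabular case, where TV is no harder than standard RL \citep{curious} and KL can be harder \citep{wang26}. Our contribution is statistical: unlike the methods of \citet{rfqi,rpq}, our algorithm enumerates the classes and assumes that they are exactly well specified.

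\subsection{Related works}

\paragraph{Distributionally robust RL.}
Tabular sample complexity has been studied by \citet{yang,shichi,curious} and, most recently for KL balls, by \citet{wang26}. Interactive learning with general function approximation is considered by \citet{ghosh}. For CVaR-type sets, \citet{bruns} and \citet{bennett} use orthogonality to make the error in the multiplier a second-order term under regularity conditions. See \citet{orth} for the general method and \citet{agnostic} for related lower bounds. Our characterization needs no such conditions, and it shows that a second-order term is impossible for CVaR without them.

\paragraph{Statistical tools.}
Our use of pessimism follows \citet{xie}. The modulus extends the Hellinger modulus of \citet{donoho}. With a single multiplier function, our test is the classical test between convex sets of distributions \citep{lecam}. The idea of obtaining a weight update from an information inequality by the minimax theorem comes from online learning \citep{lg,frss,xz}. The lower bound uses soft covering \citep{hayashi,cuff}. That an auxiliary parameter can make level sets convex is familiar from joint elicitability \citep{fissler}. \citet{multi} use the absence of repeated covariates to prove lower bounds for variance regression.

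\subsection{Notation and paper organization}

For a finite set $\cY$, let $\Delta(\cY)$ be the set of distributions on $\cY$, and write $PV=\sum_yP(y)V(y)$. The Hellinger distance is $\Hel(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:main} gives the algorithm and the general bounds. Section~\ref{sec:sets} treats specific uncertainty sets, and Section~\ref{sec:concl} lists what remains open. All proofs are in the appendix.

\section{Problem formulation: robust MDPs with function approximation}\label{sec:form}

\subsection{Distributionally robust MDPs}

An \emph{uncertainty model} is a collection of finite sets $\cY$, each with a map that assigns to $P\in\Delta(\cY)$ a nonempty closed set $\cU(P)\subseteq\Delta(\cY)$. Nothing else is assumed about this map. The \emph{robust value} of $V\in[0,1]^\cY$ under $P$ is
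\[
\Rob(P,V)=\min_{Q\in\cU(P)}QV .
\]
A robust MDP has finite state spaces $\cS_1,\dots,\cS_H$, where $\cS_2,\dots,\cS_H$ belong to the collection. It also has a finite action space $\cA$, a known initial distribution $\rho$, and known rewards $r_h(z)\in[0,1]$ for $z=(s,a)\in\cS_h\times\cA$. The nominal transitions $P^0_{h,z}\in\Delta(\cS_{h+1})$, $h<H$, are unknown.

For a Markov policy $\pi$ and a function $f$ on $\cS_h\times\cA$, put $f^\pi(s)=\E_{a\sim\pi_h(s)}f(s,a)$. The robust Q-functions of $\pi$ are given by
\[
Q_H^\pi=r_H,\qquad Q_h^\pi=\cT_h^\pi Q_{h+1}^\pi,\qquad\text{where}\quad(\cT_h^\pi f)(z)=r_h(z)+\Rob(P^0_{h,z},f^\pi).
\]
Set $V_h^\pi=(Q_h^\pi)^\pi$. Then $\rho V_1^\pi$ is the smallest expected return of $\pi$ over kernels with $P_{h,z}\in\cU(P^0_{h,z})$ for all $h$ and $z$ \citep{iyengar,nilim}. We scale the rewards so that all values lie in $[0,1]$. In the convention of \citet{shichi}, this means dividing the rewards by $H$.

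\subsection{Dual descriptions}\label{sec:dual}

The standard uncertainty sets have a dual formula $\Rob(P,V)=\max_\vartheta\Phi(P,V,\vartheta)$. For radius $\sigma>0$, the formulas are as follows \citep{hu,duchi,rock,murthy}.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Constraint on $Q$ & Dual objective $\Phi$\\
\midrule
KL & $\KL(Q\|P)\le\sigma$ & $-\lambda\log Pe^{-V/\lambda}-\lambda\sigma$, \quad $\lambda\ge0$\\
$\chi^2$ & $\chi^2(Q\|P)\le\sigma$ & $\eta-\sqrt{(1+\sigma)P(\eta-V)_+^2}$, \quad $\eta\in\mathbb R$\\
CVaR & $Q\le P/(1-\sigma)$ & $\eta-P(\eta-V)_+/(1-\sigma)$, \quad $\eta\in[0,1]$\\
Wasserstein & $W_1(Q,P)\le\sigma$ & $P\min_y\{V(y)+\lambda\,\mathrm{dist}(\cdot,y)\}-\lambda\sigma$, \quad $\lambda\ge0$\\
\bottomrule
\end{tabular}
\end{center}
For KL at $\lambda=0$, the objective is the minimum of $V$ on the support of $P$. The Wasserstein model consists of all finite metric spaces of diameter at most one, and TV is the case of the discrete metric. For CVaR, Wasserstein and TV we take $\sigma<1$.

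In each case the set of pairs $(P,Q)$ with $Q\in\cU(P)$ is closed and convex, so $\{P:\Rob(P,V)\le t\}$ is closed and convex. The condition $\Phi(P,V,\vartheta)\ge t$ is a linear constraint on $P$. Hence the distributions with robust value $t$ and optimal multiplier $\vartheta$ form the closed convex set
\begin{equation}\label{eq:cell}
\{P:\ \Rob(P,V)\le t\le\Phi(P,V,\vartheta)\}.
\end{equation}
This is the only property of duality that the general theory uses.

\begin{definition}
A \emph{dual description} of an uncertainty model is a set $\Theta$ of \emph{labels}, together with closed convex sets $\cC(V,t,\vartheta)\subseteq\{P:\Rob(P,V)=t\}$, called \emph{cells}. There is one cell, possibly empty, for each $\cY$, $V\in[0,1]^\cY$, $t\in\mathbb R$ and $\vartheta\in\Theta$. The level $t$ is \emph{admissible} for $V$ if some cell $\cC(V,t,\vartheta)$ is nonempty.
\end{definition}

Every uncertainty model has such a description: take the label to be $P$ itself and the cells to be singletons. Assumptions on the nominal kernel can be expressed by shrinking the cells.

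\subsection{Distributionally robust offline RL}

For each $h<H$, the learner observes $K$ independent pairs $(z_i,s_i')$ with $z_i\sim\db_h$ and $s_i'\sim P^0_{h,z_i}$. The data for different steps may be dependent, so this includes $K$ episodes of a behavior policy. The learner is given finite classes $\Pi=\Pi_1\times\dots\times\Pi_H$ of policies, $\cF_h\subseteq[0,1]^{\cS_h\times\cA}$ of values, and $\cG_h\subseteq\Theta^{\cS_h\times\cA}$ of labels.

\begin{assumption}[Bellman completeness]\label{as:complete}
$\cF_H=\{r_H\}$, and $\cT_h^\pi f\in\cF_h$ for all $h<H$, $\pi\in\Pi$ and $f\in\cF_{h+1}$.
\end{assumption}

\begin{assumption}[Dual realizability]\label{as:dual}
For all $h<H$ and all $V=f^\pi$ with $\pi\in\Pi$ and $f\in\cF_{h+1}$, some $g\in\cG_h$ satisfies $P^0_{h,z}\in\cC\big(V,\Rob(P^0_{h,z},V),g(z)\big)$ for every $z$.
\end{assumption}

For the cells \eqref{eq:cell}, Assumption~\ref{as:dual} says that $g(z)$ is an optimal multiplier at $z$. For singleton cells, it says that $\cG_h$ is a model class containing the nominal kernel.

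\begin{assumption}[Robust single-policy concentrability]\label{as:cover}
$\Pi$ contains an optimal robust policy $\pi^\star$. For every $f\in\cF_1\times\dots\times\cF_H$, there is a kernel $P^f$ such that, for all $h<H$, each $P^f_{h,z}$ attains the minimum in $\Rob(P^0_{h,z},f_{h+1}^{\pi^\star})$, and the step-$h$ state-action occupancy of $\pi^\star$ under $P^f$ is at most $C\db_h$.
\end{assumption}

Assumption~\ref{as:cover} follows from the unclipped form of the condition of \citet{shichi}, which ranges over all kernels in the uncertainty set. Throughout, $\Lv$ and $\Ld$ are upper bounds satisfying
\[
\log|\cF_h|\le\Lv,\qquad\log|\Pi_h|\le\Lv,\qquad\log|\cG_h|\le\Ld,\qquad\Ld\ge2\Lv .
\]
The last condition can always be met by increasing $\Ld$.

\paragraph{Goal.}
The \emph{error} of a policy $\widehat\pi$ is $\rho V_1^{\pi^\star}-\rho V_1^{\widehat\pi}$. Fix an uncertainty model and a dual description. The \emph{minimax error} $\varepsilon^\star$ is the infimum of all $\varepsilon$ for which some algorithm has error at most $\varepsilon$, with probability at least $7/8$, on every instance of horizon at most $H$ that satisfies the assumptions with parameters $C,\Lv,\Ld,K$.

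\section{Algorithm and theory: general uncertainty models}\label{sec:main}

\subsection{Building the modulus}

A \emph{splitting at level $t$} for $V$ is a finite family $\mm=(w_j,P_j)_j$, where the weights $w_j$ are positive and sum to one, and each \emph{component} $P_j$ lies in some cell $\cC(V,t,\vartheta_j)$. It describes a population of state-action pairs that share a robust value but have different hidden types $j$. A learner who cannot tell the types apart sees only the mean $\overline P=\sum_jw_jP_j$.

For $0<\beta\le1/2$, we measure what a next state reveals about the type by
\[
\Inf_\beta(\mm)=\frac1\beta\Big(1-\sum_jw_j\sum_yP_j(y)^{1-\beta}\,\overline P(y)^\beta\Big).
\]
This is a version of mutual information that is capped at $1/\beta$. It satisfies (see Appendix~\ref{app:prelim})
\begin{equation}\label{eq:sandwich}
\sum_jw_j\Hel^2(P_j,\overline P)\le\Inf_\beta(\mm)\le\Inf(\mm):=\sum_jw_j\KL(P_j\|\overline P).
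\end{equation}

\begin{definition}
For $0<2u\le v$, put $\beta=u/v$ and
\begin{equation}\label{eq:modulus}
\omega(u,v)=\sup\ \frac{|t_1-t_0|}{1+\dfrac{\Hel^2(\overline P_0,\overline P_1)}u+\dfrac{\Inf_\beta(\mm_0)+\Inf_\beta(\mm_1)}v}.
\end{equation}
The supremum is over all $\cY$, all $V\in[0,1]^\cY$, and all splittings $\mm_0,\mm_1$ for $V$, with levels $t_0,t_1$ and means $\overline P_0,\overline P_1$.
\end{definition}

In the learning problem we use
\[
u=C\Lv/K,\qquad v=C\Ld/K,\qquad\beta=\Lv/\Ld .
\]
Define the cost of a pair of splittings, and the separation of two admissible levels, by
\[
\Gamma(\mm_0,\mm_1)=\Hel^2(\overline P_0,\overline P_1)+\beta\Inf_\beta(\mm_0)+\beta\Inf_\beta(\mm_1),\qquad\kappa(V,t_0,t_1)=\inf\Gamma(\mm_0,\mm_1)\in[0,4].
\]
The infimum is over splittings at levels $t_0$ and $t_1$. The denominator in \eqref{eq:modulus} equals $1+\Gamma/u$, so
\begin{equation}\label{eq:sep}
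|t_1-t_0|\le\omega(u,v)\big(1+\kappa(V,t_0,t_1)/u\big).
\end{equation}

\subsection{\textsf{DRST}: distributionally robust pessimism by sequential testing}

The algorithm is built from a test that uses one sample. The test outputs a score and also updates the weights on the candidate labels.

\begin{lemma}\label{lem:test}
Let $t_0,t_1$ be admissible for $V$, let $(\vartheta_g)_{g\in\cG}$ be a finite family of labels, and let $\mu_0,\mu_1\in\Delta(\cG)$ be strictly positive. There are a score $\varphi:\cY\to\mathbb R$ and strictly positive distributions $\mu_0^+(\cdot|y),\mu_1^+(\cdot|y)\in\Delta(\cG)$ such that, for all $b\in\{0,1\}$, $g\in\cG$ and $P\in\cC(V,t_b,\vartheta_g)$,
\begin{equation}\label{eq:test}
\E_{Y\sim P}\bigg[e^{(-1)^b\varphi(Y)}\Big(\frac{\mu_b(g)}{\mu_b^+(g|Y)}\Big)^{\beta/2}\bigg]\le1-\frac{\kappa(V,t_0,t_1)}{16}.
\end{equation}
\end{lemma}

The score and the updates are approximate solutions of a finite-dimensional convex program. The small exponent $\beta/2$ converts a total log-weight gain of $\Ld$ into a change of only $\Lv/2$ in the test statistic.

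\paragraph{The algorithm \textsf{DRST}.}
Carry out steps 1--3 for every $h<H$ and every $V\in\{f^\pi:f\in\cF_{h+1},\pi\in\Pi\}$, using the data of step $h$.
\begin{enumerate}
\item For $f\in\cF_h$, put $t_f(z)=f(z)-r_h(z)$. Call $f$ a \emph{candidate} if $t_f(z)$ is admissible for $V$ at every $z$.
\item For each ordered pair $(f,f')$ of candidates, start with $Z(f,f')=0$ and with $\mu_0,\mu_1$ uniform on $\cG_h$. For $i=1,\dots,K$, apply Lemma~\ref{lem:test} with $t_0=t_f(z_i)$, $t_1=t_{f'}(z_i)$ and $\vartheta_g=g(z_i)$. Add $\varphi(s_i')$ to $Z(f,f')$, and replace $\mu_b$ by $\mu_b^+(\cdot|s_i')$ for $b=0,1$.
\item \emph{Retain} the candidate $f$ for $(h,V)$ if $Z(f,f')\le5\Lv$ for every candidate $f'$.
\end{enumerate}
Let $\widehat\cF^\pi$ be the set of sequences $(f_1,\dots,f_H)$ in which $f_H=r_H$ and each $f_h$, $h<H$, is retained for $(h,f_{h+1}^\pi)$. The output is
\[
\widehat\pi\in\arg\max_{\pi\in\Pi}\ \min_{f\in\widehat\cF^\pi}\rho f_1^\pi ,
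\]
where a minimum over the empty set is taken to be zero. The algorithm needs neither $C$ nor $\db$.

\subsection{Performance guarantees}

\begin{theorem}\label{thm:upper}
Fix any uncertainty model and dual description. Suppose that Assumptions~\ref{as:complete}--\ref{as:cover} hold and that $\Lv\ge\log(2H/\delta)$. With probability at least $1-\delta$, the output of \textsf{DRST} satisfies
\[
\rho V_1^{\pi^\star}-\rho V_1^{\widehat\pi}\le161\,H\,\omega\Big(\frac{C\Lv}K,\frac{C\Ld}K\Big).
\]
\end{theorem}

The same modulus is a lower bound, separately for each uncertainty model.

\begin{theorem}\label{thm:lower}
Fix any uncertainty model and dual description. Let $C\ge2$, $\Lv\ge4$, $\Ld\ge2\Lv$ and $K\ge1$. There is a family of at most $e^{\Ld}$ instances with $H=2$ and two actions, which satisfy Assumptions~\ref{as:complete}--\ref{as:cover} and differ only in $P^0$, with the following property. For every algorithm, some instance in the family has
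\[
\PP\bigg\{\rho V_1^{\pi^\star}-\rho V_1^{\widehat\pi}\ge2^{-14}\,\omega\Big(\frac{C\Lv}K,\frac{C\Ld}K\Big)\bigg\}\ge\frac17 .
\]
In these instances the data cover every policy with coefficient $C$.
\end{theorem}

The theorems have two consequences.
\begin{itemize}
\item For $H\ge2$, $C\ge2$ and $\Lv\ge\max\{4,\log(16H)\}$, the minimax error obeys
\[
2^{-14}\,\omega(u,v)\le\varepsilon^\star\le161\,H\,\omega(u,v).
\]
Finding the rate for an uncertainty set thus reduces to a deterministic calculation about one transition. For example, without robustness we have $|t_1-t_0|=|\overline P_1V-\overline P_0V|\le\Hel(\overline P_0,\overline P_1)$. This gives $\omega\le\sqrt u$, the usual rate of offline RL.
\item A class of models is no more useful in the worst case than a class of multipliers of the same size. The algorithm in Theorem~\ref{thm:lower} may know the whole family of kernels, whereas \textsf{DRST} uses only labels.
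\end{itemize}

\section{Robust offline RL for standard uncertainty sets}\label{sec:sets}

In this section and in Appendix~\ref{app:sets}, the constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the meaning of ``sufficiently small'', depend only on $\sigma$. We write $\bar\sigma=\min\{\sigma,1\}$ and assume $0<2u\le v$.

\subsection{KL uncertainty sets}

A KL ball can turn a transition of probability $x$ into one of probability about $\sigma/\log(1/x)$. Polynomial rates therefore require a condition on the nominal kernel. We consider two conditions.
\begin{itemize}
\item \emph{Floor $p$.} A distribution $P$ has floor $p$ if the lowest value of $V$ on its support has probability at least $p$. This holds when all positive transition probabilities are at least $p$. The cell is the convex hull of the distributions in \eqref{eq:cell} that have floor $p$.
\item \emph{Ratio bound $B$.} The cell consists of those $P$ in \eqref{eq:cell} for which some $Q\in\cU(P)$ has $QV\le t$ and $Q\le BP$. That is, the worst case inflates no probability by more than a factor $B$. Arbitrarily rare transitions are allowed.
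\end{itemize}
Both kinds of cell are compact and convex.

\begin{theorem}\label{thm:kl}
Consider KL balls of radius $\sigma>0$.
\begin{enumerate}
\item[(a)] With floor $p\le e^{-\sigma}$,
\[
\omega(u,v)\le\frac{156}{\bar\sigma}\Big(\sqrt{\frac up}+\frac vp\Big).
\]
For sufficiently small $p$, also $\omega(u,v)\gtrsim\min\{1,\sqrt{u/p}+v/p\}/\log^2(1/p)$.
\item[(b)] With ratio bound $B\ge e^{\sigma+3}$,
\[
\omega(u,v)\le\frac{8\sqrt{Bu}}{\bar\sigma}+\Big(\frac{72Bv}{\bar\sigma}\Big)^{2/3}.
\]
For sufficiently small $v$, also $\omega(u,v)\gtrsim\sqrt u+v^{2/3}/\log(1/v)$.
\end{enumerate}
\end{theorem}

To compare with \citet{shichi}, return to rewards in $[0,1]$ at each step. By Theorems~\ref{thm:upper} and~\ref{thm:kl}(a), an $\varepsilon$-optimal robust policy is found once the number of episodes exceeds a universal constant times
\[
\underbrace{\frac{CH^4\Lv}{p\,\bar\sigma^2\varepsilon^2}}_{\text{values and policies}}+\underbrace{\frac{CH^2\Ld}{p\,\bar\sigma\,\varepsilon}}_{\text{multipliers}} .
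\]
For $\sigma\le1$, the first term has the form of their tabular bound, with $\Lv$ in place of the number of states. (Their coefficient is clipped, and their leading term involves the floor only along $\pi^\star$.) The factor $1/p$ is needed in both terms up to logarithms, and the hard instances have all positive transition probabilities at least $p$. Part (b) shows that rare transitions make the multipliers more expensive even when the worst case inflates them by only a bounded factor.

\subsection{Other uncertainty sets, and the horizon}

\begin{theorem}\label{thm:others}
Use the cells \eqref{eq:cell}, and let $v$ be sufficiently small. For TV, CVaR and Wasserstein sets, $\omega(u,v)\asymp\sqrt v$. For $\chi^2$ balls, $\sqrt{v/\log(1/v)}\lesssim\omega(u,v)\lesssim\sqrt v$.
\end{theorem}

For these sets the dual class costs as much as the value class. In the first three cases the cause is a kink in the robust value. For $\chi^2$ it is a rare type of state-action pair.

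The factor $H$ in Theorem~\ref{thm:upper} cannot be dropped in general. The next statement is a finite-horizon analogue of tabular lower bounds of \citet{curious} and \citet{wang26}.

\begin{proposition}\label{prop:horizon}
Consider $\chi^2$ or CVaR sets, or KL sets with floor $p\le e^{-\sigma}/2$ or ratio bound $B\ge2e^\sigma$. Let $H\ge2$, $C\ge4$ and $\Lv\ge\log(2H^2)$, and let $H\sqrt u$ be sufficiently small. Every algorithm has error $\gtrsim H\sqrt u/\log^{3/2}(1/u)$, with probability at least $1/7$, on some instance satisfying Assumptions~\ref{as:complete}--\ref{as:cover}.
\end{proposition}

\section{Conclusion}\label{sec:concl}

One modulus determines the minimax error of robust offline RL with function approximation, up to the horizon, for every $(s,a)$-rectangular uncertainty model. It shows that the cost of the dual class scales as $\varepsilon^{-1}$, $\varepsilon^{-3/2}$ or $\varepsilon^{-2}$ in natural examples. Several questions remain.
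\begin{itemize}
\item \emph{Remaining gaps.} We have not determined the horizon dependence of the $\Ld$ term, the dependence on $\sigma$ as $\sigma\to0$, or the logarithms in Theorems~\ref{thm:kl} and~\ref{thm:others}.
\item \emph{Computation.} Can these rates be attained with regression oracles in place of enumeration?
\item \emph{Misspecification.} Our classes are finite and exactly well specified. It would be useful to know how an approximation error in the dual class enters the minimax rate.
\end{itemize}

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Properties of the Hellinger distance}

Let $\Hel=\Hel(P,P')$. The identity $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$ and the Cauchy--Schwarz inequality give, for any function $\Lambda$,
\begin{equation}\label{eq:transfer}
|P'\Lambda-P\Lambda|\le2\,\Hel\sqrt{P\Lambda^2}+\|\Lambda\|_\infty\Hel^2 .
\end{equation}
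For $0\le\psi\le B$, the triangle inequality in $\ell_2$ gives
\begin{equation}\label{eq:root}
\big|\sqrt{P'\psi}-\sqrt{P\psi}\big|\le\sqrt B\,\Hel,\qquad\text{and hence}\quad P\psi\ge1\ \Longrightarrow\ P'\psi\ge1-2\sqrt B\,\Hel .
\end{equation}
We also use the standard bound $\TV(P^{\otimes N},P'^{\otimes N})\le\sqrt N\,\Hel$.

\subsection{Information and soft covering}

Draw $(J,Y)$ with probability $w_jP_j(y)$ and put $\iota=\log(P_J(Y)/\overline P(Y))$. Then $\Inf_\beta=\E[(1-e^{-\beta\iota})/\beta]$. The integrand is nonincreasing in $\beta$ and tends to $\iota$ as $\beta\to0$. Since $\Inf_{1/2}=\sum_jw_j\Hel^2(P_j,\overline P)$, this proves \eqref{eq:sandwich}. The mutual information $\Inf(\mm)$ is at most the entropy of the weights. It is also at most $\sum_jw_j\KL(P_j\|P)\le\sum_jw_j\chi^2(P_j\|P)$ for any $P$.

The next lemma uses the truncation argument of \citet{hayashi} and \citet{cuff}.

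\begin{lemma}\label{lem:cover}
Let $\mm$ be a splitting. Draw types $J_{m,i}$, for $m\in[M]$ and $i\in[N]$, independently according to its weights. Then
\[
\E\,\TV\Big(\frac1M\sum_{m=1}^M\bigotimes_{i=1}^NP_{J_{m,i}},\ \overline P^{\otimes N}\Big)\le8N\beta\Inf_\beta(\mm)+\frac12\sqrt{\frac{e^{1/\beta}}M}.
\]
\end{lemma}

\begin{proof}
Draw $Y\sim\overline P^{\otimes N}$ independently of the types, and let $R_m=\prod_iP_{J_{m,i}}(Y_i)/\overline P(Y_i)$. Given $Y$, the $R_m$ are independent and identically distributed with mean one. The left side equals $\frac12\E|M^{-1}\sum_mR_m-1|$.

Put $A=e^{1/\beta}$ and split each $R_m$ according to whether $R_m\le A$. The average of the small parts has conditional variance at most $A/M$. The average of the large parts deviates from its conditional mean by at most $2\E[R_1\mathbf 1\{R_1>A\}]$ in expectation. The left side is therefore at most $\frac12\sqrt{A/M}+\E[R_1\mathbf 1\{R_1>A\}]$.

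The function $F(r)=(1-\beta)r+\beta-r^{1-\beta}$ is nonnegative. For $r>A$, it satisfies $F(r)\ge(1-\beta-e^{-1})r\ge r/8$. Hence
\[
\E[R_1\mathbf 1\{R_1>A\}]\le8\,\E F(R_1)=8\big(1-(1-\beta\Inf_\beta)^N\big)\le8N\beta\Inf_\beta.\qedhere
\]
\end{proof}

\section{Analysis: general uncertainty models}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $h$ and $V$ as in the algorithm. By Assumptions~\ref{as:complete} and~\ref{as:dual}, the true backup $f^\circ(z)=r_h(z)+\Rob(P^0_{h,z},V)$ is a candidate, and some $g^\circ\in\cG_h$ has $P^0_{h,z}\in\cC(V,t_{f^\circ}(z),g^\circ(z))$ for all $z$. For a candidate $f$, let
\[
\bar\kappa_f=\E_{z\sim\db_h}\,\kappa\big(V,t_f(z),t_{f^\circ}(z)\big).
\]

\paragraph{Step 1: the true backup is retained.}
In the test of a pair $(f^\circ,f')$, multiply over the $K$ rounds the random variables inside \eqref{eq:test}, with $b=0$ and $g=g^\circ$. Each factor has conditional mean at most one given the earlier rounds, so the product has mean at most one.

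The weights telescope. The initial weight of $g^\circ$ is at least $e^{-\Ld}$ and its final weight is at most one. The product is therefore at least $e^{Z(f^\circ,f')-\beta\Ld/2}=e^{Z(f^\circ,f')-\Lv/2}$. By Markov's inequality,
\[
\PP\{Z(f^\circ,f')>5\Lv\}\le e^{-4.5\Lv}.
\]

\paragraph{Step 2: retained candidates are accurate.}
Apply the same argument to the pair $(f,f^\circ)$ with $b=1$. After averaging over $z_i$, each factor has conditional mean at most $1-\bar\kappa_f/16$. Thus $\E e^{-Z(f,f^\circ)-\Lv/2}\le e^{-K\bar\kappa_f/16}$. If $\bar\kappa_f\ge160\Lv/K$, it follows that
\[
\PP\{Z(f,f^\circ)\le5\Lv\}\le e^{5.5\Lv-10\Lv}=e^{-4.5\Lv}.
\]
There are at most $He^{3\Lv}$ choices of $h$, $V$ and the other candidate. So there is an event of probability at least $1-2He^{-1.5\Lv}\ge1-\delta$ on which, for every $(h,V)$, the true backup is retained and every retained $f$ has $\bar\kappa_f\le160\Lv/K$. We work on this event from now on.

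For a retained $f$ and any distribution $d\le C\db_h$, inequality \eqref{eq:sep} and $\kappa\ge0$ give
\begin{equation}\label{eq:residual}
\E_{z\sim d}|f(z)-f^\circ(z)|\le\omega(u,v)\,(1+C\bar\kappa_f/u)\le161\,\omega(u,v).
\end{equation}

\paragraph{Step 3: pessimism.}
Since true backups are retained, backward induction shows that $(Q_h^\pi)_h\in\widehat\cF^\pi$ for every $\pi\in\Pi$. Let $f$ minimize $\rho f_1^{\pi^\star}$ over $\widehat\cF^{\pi^\star}$. By the choice of $\widehat\pi$,
\[
\rho V_1^{\widehat\pi}\ge\min_{\tilde f\in\widehat\cF^{\widehat\pi}}\rho\tilde f_1^{\widehat\pi}\ge\rho f_1^{\pi^\star}.
\]

\paragraph{Step 4: propagating the residuals.}
Take $P^f$ from Assumption~\ref{as:cover}. The distribution $P^f_{h,z}$ attains the minimum for $f_{h+1}^{\pi^\star}$ and is feasible for $V_{h+1}^{\pi^\star}$. Therefore
\[
(Q_h^{\pi^\star}-f_h)(z)\le P^f_{h,z}\big(V_{h+1}^{\pi^\star}-f_{h+1}^{\pi^\star}\big)+\big(\cT_h^{\pi^\star}f_{h+1}-f_h\big)(z).
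\]
Let $d_h$ be the occupancy of $\pi^\star$ under $P^f$. Unrolling the inequality and using $f_H=Q_H^{\pi^\star}$ yields
\[
\rho V_1^{\pi^\star}-\rho f_1^{\pi^\star}\le\sum_{h<H}\E_{d_h}\big|\cT_h^{\pi^\star}f_{h+1}-f_h\big|.
\]
Each term is at most $161\,\omega(u,v)$ by \eqref{eq:residual}. Together with Step 3, this proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:test}}

Write $\kappa=\kappa(V,t_0,t_1)$. If $\kappa=0$, take $\varphi=0$ and $\mu_b^+=\mu_b$. If all the cells $\cC(V,t_0,\vartheta_g)$ are empty, take $\varphi=1$ and $\mu_b^+=\mu_b$; this works because $e^{-1}\le1-4/16$. The case in which the cells at level $t_1$ are all empty is symmetric. We now exclude these cases.

\paragraph{Step 1: a zero-sum game.}
Let $\cJ_b\subseteq\Delta(\cG\times\cY)$ be the convex hull of the distributions $\delta_g\otimes P$ with $P\in\cC(V,t_b,\vartheta_g)$. It is nonempty, compact and convex. For $\alpha_b\in\cJ_b$, let
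\[
F_b=\E_{(g,Y)\sim\alpha_b}\exp\Big((-1)^b\varphi(Y)+\frac\beta2\log\frac{\mu_b(g)}{\mu_b^+(g|Y)}\Big).
\]
The exponent is convex in $(\varphi,\mu_0^+,\mu_1^+)$, which ranges over a convex set. Hence $F_0+F_1$ is continuous and convex in these variables. It is also affine in $(\alpha_0,\alpha_1)$, which ranges over a compact convex set. Under these conditions the minimax theorem \citep{sion} gives
\[
\inf_{\varphi,\mu^+}\ \max_{\alpha_0,\alpha_1}(F_0+F_1)=\max_{\alpha_0,\alpha_1}\ \inf_{\varphi,\mu^+}(F_0+F_1).
\]

\paragraph{Step 2: bounding the value of the game.}
Fix $\alpha_0$ and $\alpha_1$. Because the cells are convex, $\alpha_b(g,y)=w_gP_g(y)$, with $P_g\in\cC(V,t_b,\vartheta_g)$ whenever $w_g>0$. So $\alpha_b$ defines a splitting $\mm_b$ at level $t_b$, with mean $\overline P_b$. Choose
\[
\varphi=\frac14\log\frac{\overline P_1}{\overline P_0},\qquad\mu_b^+(g|y)=\frac{w_gP_g(y)}{\overline P_b(y)},
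\]
with $\mu_b^+(\cdot|y)$ arbitrary where $\overline P_b(y)=0$. To make these choices finite and strictly positive, add $\eta>0$ to both terms of the ratio in $\varphi$, and mix $\mu_b^+$ with the uniform distribution with weight $\eta$. The bounds below then hold in the limit $\eta\to0$, which suffices for the infimum.

First, $\E_{\alpha_b}e^{2(-1)^b\varphi(Y)}=1-\frac12\Hel^2(\overline P_0,\overline P_1)$. Next, let $A_g=\sum_yP_g(y)^{1-\beta}\overline P_b(y)^\beta\le1$. By H\"older's inequality and $\sum_g\mu_b(g)=1$,
\[
\E_{\alpha_b}\Big(\frac{\mu_b(g)}{\mu_b^+(g|Y)}\Big)^\beta=\sum_g\mu_b(g)^\beta w_g^{1-\beta}A_g\le\Big(\sum_gw_gA_g^{1/(1-\beta)}\Big)^{1-\beta}\le\big(1-\beta\Inf_\beta(\mm_b)\big)^{1/2}.
\]
The last step uses $A_g\le1$, $\sum_gw_gA_g=1-\beta\Inf_\beta(\mm_b)$ and $\beta\le1/2$. The Cauchy--Schwarz inequality and the weighted inequality of arithmetic and geometric means now give
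\[
F_b\le\big(1-\tfrac12\Hel^2(\overline P_0,\overline P_1)\big)^{1/2}\big(1-\beta\Inf_\beta(\mm_b)\big)^{1/4}\le1-\tfrac14\Hel^2(\overline P_0,\overline P_1)-\tfrac14\beta\Inf_\beta(\mm_b).
\]
The value of the game is thus at most $2-\kappa/4$.

\paragraph{Step 3: balancing the two sides.}
Since $\kappa>0$, some choice of $(\varphi,\mu_0^+,\mu_1^+)$ has $M_0+M_1\le2-\kappa/8$, where $M_b=\max_{\alpha_b}F_b>0$. Add the constant $\frac12\log(M_1/M_0)$ to $\varphi$. Both maxima then equal $\sqrt{M_0M_1}\le1-\kappa/16$. Taking $\alpha_b=\delta_g\otimes P$ gives \eqref{eq:test}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $\omega(u,v)>0$. Choose $\cY$, $V$ and splittings $\mm_0,\mm_1$, with gap $\Delta=t_1-t_0>0$ and cost $\Gamma=\Gamma(\mm_0,\mm_1)$, such that
\[
\frac\Delta{1+\Gamma/u}\ge\frac{\omega(u,v)}2 .
\]

\subsubsection{Construction of hard problem instances}

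Set
\[
k=\lfloor\Lv/4\rfloor\ge\Lv/8,\qquad M=\lceil e^{1/\beta+4}\rceil,\qquad n=100K^2,\qquad\alpha=\frac1{1+512\,\Gamma/u}.
\]
For $b\in\{0,1\}$ and $m\in[M]$, let $c_{b,m}$ be a map from $[n]$ to the components of $\mm_b$. These maps are chosen in Step 1 below.

\paragraph{The robust MDPs.}
Let $\cS_1=\{0\}\cup([k]\times[n])$ and $\cS_2=\cY$, with $r_2(y,\cdot)=V(y)$. We call $\{\ell\}\times[n]$ the $\ell$-th group. The initial distribution puts mass $1-\alpha$ on state $0$ and spreads mass $\alpha$ uniformly over the other states. An instance is indexed by $(b_\ell,m_\ell)_{\ell\in[k]}\in(\{0,1\}\times[M])^k$. There are two actions.
\begin{itemize}
\item The \emph{safe} action earns reward $\Delta/2$ and moves according to one fixed component of $\mm_0$. Its robust Q-value is $(t_0+t_1)/2$. At state $0$, both actions behave in this way.
\item The \emph{risky} action at $(\ell,x)$ earns reward zero and moves according to $c_{b_\ell,m_\ell}(x)$. Its robust Q-value is $t_{b_\ell}$.
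\end{itemize}

\paragraph{The classes.}
The Q-function and an optimal policy depend only on the bits $(b_\ell)$. Let $\cF_1$ and $\Pi_1$ consist of these $2^k\le e^{\Lv}$ functions and decision rules, and let $\Pi_2$ be a singleton. Fix a label for each component, and let $\cG_1$ contain the resulting label function of every instance. The logarithm of the number of instances is
\[
k\log(2M)\le\frac\Lv4\Big(\frac\Ld\Lv+6\Big)\le\Ld .
\]
So Assumptions~\ref{as:complete} and~\ref{as:dual} hold with the required class sizes.

\paragraph{The dataset.}
Episodes start from $\rho$, and the behavior policy plays the risky action with probability $1/C$. Since $C\ge2$, both actions have probability at least $1/C$. Every policy is therefore covered with coefficient $C$.

\subsubsection{Establishing the minimax lower bound}

Draw the instance uniformly at random. The sequence of state-action pairs in the data is independent of the instance.

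\paragraph{Step 1: choosing the maps.}
Fix a group $\ell$, and let $N$ be the number of risky actions observed in it. Its mean is $\nu=K\alpha/(Ck)\le8\alpha/u$, so $\nu\Gamma\le1/64$.

Condition on the state-action sequence. Let $T$ be the total variation distance between the distributions of these $N$ next states under $b_\ell=0$ and under $b_\ell=1$, each averaged over $m_\ell$.

Draw all the values $c_{b,m}(x)$ independently, according to the weights of $\mm_b$. The $N$ visited states are distinct except with probability at most $K^2/n=0.01$. When they are distinct, Lemma~\ref{lem:cover} shows that the distribution under $b_\ell=b$ is within $8N\beta\Inf_\beta(\mm_b)+e^{-2}/2$ of $\overline P_b^{\otimes N}$, in expectation over the maps. The triangle inequality and Jensen's inequality give
\[
\E T\le0.01+8\nu\beta\big(\Inf_\beta(\mm_0)+\Inf_\beta(\mm_1)\big)+e^{-2}+\sqrt\nu\,\Hel(\overline P_0,\overline P_1)\le0.01+\tfrac18+e^{-2}+\tfrac18<\tfrac12 .
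\]
Fix maps for which the mean of $T$ over the state-action sequence is below $1/2$. By symmetry, the same maps work for every group.

\paragraph{Step 2: testing each bit.}
Given the state-action sequence, the remaining observations are independent of $(b_\ell,m_\ell)$ and of the $N$ next states above. So the distributions of the whole dataset given $b_\ell=0$ and given $b_\ell=1$ are within total variation $1/2$.

Let $e_\ell$ be the probability that $\widehat\pi$ plays the suboptimal action at a uniformly chosen state of group $\ell$. That action is a guess of $b_\ell$, so $\E e_\ell\ge(1-1/2)/2=1/4$. The average $\bar e=k^{-1}\sum_\ell e_\ell$ lies in $[0,1]$ and has mean at least $1/4$. Hence $\PP\{\bar e>1/8\}\ge1/7$.

\paragraph{Step 3: from mistakes to error.}
The error of $\widehat\pi$ equals $\alpha\Delta\bar e/2$. When $\bar e>1/8$, it exceeds
\[
\frac{\alpha\Delta}{16}\ge\frac1{16\cdot512}\cdot\frac\Delta{1+\Gamma/u}\ge2^{-14}\,\omega(u,v).
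\]
This event has probability at least $1/7$ under the random instance, and hence under some fixed instance.\qed

\section{Analysis: standard uncertainty sets}\label{app:sets}

To bound $\omega$ from above, we fix splittings $\mm_0,\mm_1$ with gap $\Delta=t_1-t_0\in(0,1]$ and write
\[
\xi=\Hel^2(\overline P_0,\overline P_1),\qquad\zeta=\xi+\Inf_\beta(\mm_0)+\Inf_\beta(\mm_1).
\]
Let $P$ and $P'$ be components drawn independently from $\mm_0$ and $\mm_1$. By \eqref{eq:sandwich} and the triangle inequality,
\begin{equation}\label{eq:pairs}
\E\,\Hel^2(P,P')\le3\zeta,\qquad\E\,\Hel^2(\overline P_0,P')\le3\zeta .
\end{equation}
The denominator in \eqref{eq:modulus} is at least $1+\xi/u$ and at least $1+\zeta/v$. Since $x^\gamma\le1+x$ for $x\ge0$ and $0<\gamma\le1$,
\begin{equation}\label{eq:convert}
\Delta\le A\sqrt\xi+A'\zeta^\gamma\ \text{ for all pairs of splittings}\quad\Longrightarrow\quad\omega(u,v)\le A\sqrt u+A'v^\gamma .
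\end{equation}

To bound $\omega$ from below, we use two special pairs. A single distribution in a cell is a splitting with zero information. Two such distributions with gap $\Delta$ give $\omega\ge\Delta/(1+\Hel^2/u)$. If the mean of a splitting $\mm$ lies in a cell whose level is lower by $\Delta$, then
\begin{equation}\label{eq:pool}
\omega(u,v)\ge\frac\Delta{1+\Inf(\mm)/v}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:kl}}

We write labels as $\theta=1/\lambda\in(0,\infty]$. If $\Rob(P,V)=t$, weak duality says that
\begin{equation}\label{eq:weak}
Pe^{\sigma-\theta(V-t)}\ge1\qquad\text{for all finite }\theta>0.
\end{equation}
If $P$ has a finite label $\theta$, equality holds for that $\theta$. This forces $\theta\ge\sigma$, because $V-t\le1$. If $P$ has label $\infty$, then $V\ge t$ on its support.

\subsubsection{Upper bound with a floor}

Let $B=2/p$, so that $B\ge e^\sigma$. Define $\ell_\theta=e^{\sigma-\theta(V-t_0)}$, with $\ell_\infty$ the pointwise limit, and let $\tilde\ell_\theta=\min\{\ell_\theta,B\}$.

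\paragraph{Step 1: a variance inequality at the lower level.}
Let $P$ lie in a cell at level $t_0$ with label $\theta_P$. We claim that, for every $\theta\in(0,\infty]$, the function $\Lambda=\tilde\ell_\theta-\tilde\ell_{\theta_P}$ satisfies
\begin{equation}\label{eq:bern}
P\tilde\ell_\theta\ge1\qquad\text{and}\qquad P\Lambda^2\le12B\,P\Lambda .
\end{equation}
Both inequalities are linear in $P$, so we may assume that $P$ has floor $p$.

If $\theta_P=\infty$, no truncation occurs on the support of $P$, and $0\le\Lambda\le B$ there. The claim follows from this and \eqref{eq:weak}.

Now let $\theta_P<\infty$. Then $P\ell_{\theta_P}=1$. On the support, every $\ell_\theta$ is largest at the lowest value of $V$, which has probability at least $p$. In particular $\ell_{\theta_P}\le1/p$ on the support, so it is not truncated there. Put $D=P\big(\tilde\ell_\theta^{1/2}-\ell_{\theta_P}^{1/2}\big)^2$.
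\begin{itemize}
\item If $\ell_\theta$ is not truncated on the support, then \eqref{eq:weak} gives $P\tilde\ell_\theta\ge1$ and $P\sqrt{\ell_\theta\ell_{\theta_P}}=P\ell_{(\theta+\theta_P)/2}\ge1$. Hence $D\le P\ell_\theta-1=P\Lambda$.
\item Otherwise $P\tilde\ell_\theta\ge pB=2$. Hence $D\le P\tilde\ell_\theta+1\le3(P\tilde\ell_\theta-1)=3P\Lambda$.
\end{itemize}
Since $P\Lambda^2\le4BD$, the claim follows.

\paragraph{Step 2: comparing the levels.}
A component $P'$ at level $t_1$ with label $\theta'$ satisfies $P'\tilde\ell_{\theta'}\le e^{-\theta'\Delta}\le e^{-\sigma\Delta}$. Take $\theta=\theta'$ in \eqref{eq:bern} and write $\Hel=\Hel(P,P')$. By \eqref{eq:transfer},
\[
P'\Lambda\ge P\Lambda-2\,\Hel\sqrt{12B\,P\Lambda}-B\,\Hel^2\ge-13B\,\Hel^2 .
\]
Therefore $P'\tilde\ell_{\theta_P}\le e^{-\sigma\Delta}+13B\,\Hel^2(P,P')$.

Let $\psi$ be the average of $\tilde\ell_{\theta_P}$ over the components of $\mm_0$, so that $0\le\psi\le B$. Averaging the last inequality and using \eqref{eq:pairs} gives $\overline P_1\psi\le e^{-\sigma\Delta}+39B\zeta$. On the other hand, $\overline P_0\psi\ge1$ by \eqref{eq:bern}, so $\overline P_1\psi\ge1-2\sqrt{B\xi}$ by \eqref{eq:root}. Thus
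\[
\bar\sigma\Delta/2\le1-e^{-\sigma\Delta}\le2\sqrt{B\xi}+39B\zeta .
\]
The upper bound in part (a) follows from \eqref{eq:convert}.

\subsubsection{Upper bound with a ratio bound}

Average the worst-case distributions of the components of $\mm_0$. By joint convexity of KL, the result is a distribution $\overline Q=\psi\overline P_0$ with
\[
0\le\psi\le B,\qquad\overline Q\log\psi\le\sigma,\qquad\overline QV\le t_0 .
\]
Let $P'$ be a component of $\mm_1$ with label $\theta$, and write $\Hel=\Hel(\overline P_0,P')$. We show that
\begin{equation}\label{eq:each}
1-P'\psi\ge\frac{\bar\sigma\Delta}2-\frac{6B\,\Hel^2}{\sqrt\Delta}.
\end{equation}

\paragraph{Case 1: $B\,\Hel^2>\Delta/2$.}
Since $\overline P_0\psi^2\le B$, inequality \eqref{eq:transfer} gives
\[
P'\psi-1\le2\sqrt B\,\Hel+B\,\Hel^2\le4B\,\Hel^2/\sqrt\Delta .
\]
Together with $\bar\sigma\Delta/2\le B\,\Hel^2$, this proves \eqref{eq:each}.

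\paragraph{Case 2: $B\,\Hel^2\le\Delta/2$.}
Let $O$ be the complement of the support of $P'$. Then $\overline Q(O)\le B\overline P_0(O)\le B\,\Hel^2\le\Delta/2$. If $\theta$ were infinite, we would have $V\ge t_1$ outside $O$, and so $\Delta\le t_1-\overline QV\le\overline Q(O)$, a contradiction. Hence $\theta$ is finite.

Let $\ell=e^{\sigma-\theta(V-t_1)}$, so that $P'\ell=1$. Any worst-case distribution $Q$ for $P'$ satisfies
\[
\KL(Q\|\ell P')=\KL(Q\|P')-\sigma+\theta(QV-t_1)\le0 .
\]
So $Q=\ell P'$, and the ratio bound gives $\ell\le B$ outside $O$.

Put $\tilde\ell=\min\{\ell,B\}$. Since $\log\ell\le\sigma+\theta\le\log B+\theta$, we have $\log\tilde\ell\ge\log\ell-\theta\mathbf 1_O$. Therefore
\[
\overline Q\log(\tilde\ell/\psi)\ge\theta\big(\Delta-\overline Q(O)\big)\ge\sigma\Delta/2 .
\]
Jensen's inequality now gives $\overline P_0(\psi\tilde\ell)^{1/2}=\overline Q(\tilde\ell/\psi)^{1/2}\ge1+\sigma\Delta/4$.

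Let $\Lambda=\psi^{1/2}(\tilde\ell^{1/2}-\psi^{1/2})$ and $D=P'(\tilde\ell^{1/2}-\psi^{1/2})^2$. Then $\overline P_0\Lambda\ge\sigma\Delta/4$, $|\Lambda|\le B$ and $P'\Lambda^2\le BD$. Using $P'\tilde\ell=1$, and \eqref{eq:transfer} with base distribution $P'$, we obtain
\[
1-P'\psi=2P'\Lambda+D\ge\frac{\sigma\Delta}2-4\,\Hel\sqrt{BD}-2B\,\Hel^2+D\ge\frac{\sigma\Delta}2-6B\,\Hel^2 .
\]
This proves \eqref{eq:each} in the second case.

\paragraph{Combining the components.}
Average \eqref{eq:each} over $\mm_1$, and use \eqref{eq:pairs} and \eqref{eq:root}. This yields
\[
\bar\sigma\Delta/2\le2\sqrt{B\xi}+18B\zeta/\sqrt\Delta .
\]
Hence $\Delta\le8\sqrt{B\xi}/\bar\sigma$ or $\Delta\le(72B\zeta/\bar\sigma)^{2/3}$. The upper bound in part (b) follows from \eqref{eq:convert}.

\subsubsection{Lower bounds}\label{app:kllower}

\paragraph{The terms in $u$.}
Let $V=(0,1)$ and $P=(x,1-x)$, with $0<x<e^{-\sigma}$. The robust value is $1-q(x)$, where $q=q(x)\in(x,1)$ solves $\KL((q,1-q)\|P)=\sigma$. Implicit differentiation gives
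\[
q'(x)=\frac{q-x}{x(1-x)\log\frac{q(1-x)}{x(1-q)}}>0 .
\]
As $x\to0$, the defining equation gives $q\log(1/x)\to\sigma$. Hence $q'(x)\asymp1/(x\log^2(1/x))$ for small $x$.

For part (a), compare $x=p$ with $x=(1+\tau)p$, where $\tau=\min\{1,\sqrt{u/p}\}$. The squared Hellinger distance is at most $p\tau^2/(1-p)\le2u$, and the gap is $\gtrsim\tau/\log^2(1/p)$.

For part (b), compare two points of $[e^{-\sigma}/3,\,2e^{-\sigma}/3]$ at distance $\sqrt u$. On this interval the likelihood ratios are at most $3e^\sigma$, and $q'\gtrsim1$. The squared Hellinger distance is $\lesssim u$, so $\omega\gtrsim\sqrt u$.

\paragraph{The term in $v$ with a floor.}
Let $V=(0,\frac12,1)$. Choose $x_\circ\in(0,\frac12)$ so that the divergence of $(\frac12,0,\frac12)$ from $P_\circ=(x_\circ,0,1-x_\circ)$ equals $\sigma$. Both $P_\circ$ and $(0,1,0)$ have robust value $\frac12$. Give them weights $w$ and $1-w$. This splitting has
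\begin{equation}\label{eq:rare}
\overline P=\big(wx_\circ,\ 1-w,\ w(1-x_\circ)\big),\qquad\Inf(\mm)\le w\log(e/w).
\end{equation}
Take $w=p/x_\circ$. For small $p$, all positive entries of the three distributions are at least $p$.

Let $Q=(q,1-q,0)$ with $q=\sigma/(2\log(1/p))$. For small $p$,
\[
\KL(Q\|\overline P)\le q\log(1/p)-\log(1-w)\le\sigma .
\]
So the level of $\overline P$ is at most $\frac12-q/2$. Since $\Inf(\mm)\lesssim p\log(1/p)$, inequality \eqref{eq:pool} gives $\omega\gtrsim\min\{1,v/p\}/\log^2(1/p)$. This completes part (a).

\paragraph{The term in $v$ with a ratio bound.}
Let $T$ be large; the $o(1)$ terms below refer to $T\to\infty$. Put
\[
V=\Big(\frac12-\frac1{2T},\ \frac12,\ 1\Big),\qquad W=2T\Big(V-\frac12\Big)=(-1,0,T).
\]
Define $P=(x,x_2,x_3)$ by
\[
x_3=\frac{1-e^{-\sigma}}{1-e^{-T}-(1-e^{-1})Te^{-T}},\qquad x=Te^{-T-1}x_3,\qquad x_2=1-x-x_3 .
\]
Then $Pe^{-W}=e^{-\sigma}$ and $P(We^{-W})=0$. Moreover, $x\asymp Te^{-T}$ and $x_2=e^{-\sigma}-(e+o(1))x$. The distribution $e^{\sigma-W}P$ has divergence $\sigma$ from $P$ and gives $V$ mean $\frac12$. The dual objective at $\theta=2T$ also equals $\frac12$. So $P$ is at level $\frac12$, with likelihood ratios at most $e^{\sigma+1}$.

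Next let $P'=(0,\ x_2+2\sqrt x,\ 1-x_2-2\sqrt x)$. Its middle entry exceeds $e^{-\sigma}$, so $(0,1,0)\in\cU(P')$. Thus $P'$ is also at level $\frac12$, with label $\infty$ and likelihood ratios at most $e^\sigma$.

Give $P$ and $P'$ weights $1-\sqrt x$ and $\sqrt x$. This splitting has
\[
\Inf(\mm)\le\sqrt x\,\chi^2(P'\|P)\lesssim x^{3/2}.
\]
The first two entries of its mean $\overline P$ are $(1-\sqrt x)x$ and $x_2+2x$. Their sum is $e^{-\sigma}+(3-e+o(1))x>e^{-\sigma}$. Conditioning $\overline P$ on the first two states therefore stays in the KL ball, and
\[
\Rob(\overline P,V)\le\frac12-\frac x{4T}.
\]

It remains to check that $\overline P$ satisfies the ratio bound. Let $Q_\gamma$ be proportional to $e^{-\gamma W}\overline P$. We have $\overline Pe^{-2W}=e^{-\sigma}+(e^2+2-e+o(1))x$ and $-Q_2W=(e^{\sigma+2}+o(1))x$. Hence
\[
\KL(Q_2\|\overline P)=-2Q_2W-\log\overline Pe^{-2W}=\sigma+e^\sigma\big(e^2+e-2+o(1)\big)x>\sigma .
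\]
By continuity, some $\gamma\in(0,2)$ has $\KL(Q_\gamma\|\overline P)=\sigma$. The dual objective at $\theta=2T\gamma$ then equals $Q_\gamma V$, so $Q_\gamma$ is a worst case. Its likelihood ratios are at most $e^2/x_2\le e^{\sigma+3}$.

Finally, choose $T\asymp\log(1/v)$ so that $x=v^{2/3}$. Then \eqref{eq:pool} gives $\omega\gtrsim v^{2/3}/\log(1/v)$, which completes part (b).\qed

\subsection{Proof of Theorem~\ref{thm:others}}

\paragraph{Upper bounds.}
We first show that $|\Rob(P,V)-\Rob(P',V)|\lesssim\Hel(P,P')$. For Wasserstein and TV sets, $\Phi$ is, up to an additive constant, the expectation of a function with values in $[0,1]$. For CVaR, the function has range at most $1/(1-\sigma)$. In these cases the claim follows from $\TV\le\Hel$.

For $\chi^2$, put $c=\sqrt{1+\sigma}$. An optimal $\eta$ satisfies $0\le\Rob\le\eta-c(\eta-1)$, so $\eta\le c/(c-1)$. The claim then follows from \eqref{eq:root} with $\psi=(\eta-V)_+^2$.

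In every case, \eqref{eq:pairs} gives $\Delta\lesssim\E\,\Hel(P,P')\le\sqrt{3\zeta}$. So $\omega\lesssim\sqrt v$ by \eqref{eq:convert}.

\paragraph{Lower bound for TV, CVaR and Wasserstein sets.}
Let $V=(0,\frac12,1)$. For small $|\tau|$, let
\[
P_\tau=\Big(\frac{1-\sigma}2+\tau,\ \frac{1-\sigma}2-3\tau,\ \sigma+2\tau\Big).
\]
In a TV ball, the worst case moves mass $\sigma$ from the highest values to the value zero. Hence
\[
\Rob(P_\tau,V)=\tfrac12\big(P_\tau(V>0)-\sigma\big)_++\tfrac12\big(P_\tau(V=1)-\sigma\big)_+=\frac{1-\sigma}4+\frac{|\tau|}2 .
\]
For CVaR, the robust value is this expression divided by $1-\sigma$.

So $P_\tau$ and $P_{-\tau}$, with equal weights, form a splitting. Its information is $\lesssim\tau^2$, and the level of its mean $P_0$ is lower by at least $|\tau|/2$. Taking $\tau=\sqrt v$ in \eqref{eq:pool} gives $\omega\gtrsim\sqrt v$. The Wasserstein model contains the TV model, so the bound holds for it too.

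\paragraph{Lower bound for $\chi^2$ balls.}
Use the splitting \eqref{eq:rare}, with $x_\circ$ defined by the $\chi^2$ divergence and $w=v/\log(1/v)$. Then $\Inf(\mm)\lesssim v$. Let $Q=(q,1-q,0)$ with $q=\sqrt{\sigma wx_\circ/2}$. For small $v$,
\[
1+\chi^2(Q\|\overline P)\le\frac\sigma2+\frac1{1-w}\le1+\sigma .
\]
The gap is therefore at least $q/2$, and \eqref{eq:pool} gives $\omega\gtrsim\sqrt{v/\log(1/v)}$.\qed

\subsection{Proof of Proposition~\ref{prop:horizon}}

Consider a transition with two possible next states, the better of which has nominal probability $x$. Let $G(x)$ be the worst-case probability of the better state. The function $G$ is continuous and vanishes up to a threshold $x_0\in(0,1)$.
\begin{itemize}
\item For CVaR, $G(x)=(x-\sigma)_+/(1-\sigma)$ and $x_0=\sigma$.
\item For $\chi^2$, $G(x)=(x-\sqrt{\sigma x(1-x)})_+$ and $x_0=\sigma/(1+\sigma)$.
\item For KL, $x_0=1-e^{-\sigma}$. Expanding the constraint shows that $G=G(x_0+\tau)$ satisfies $G\log(1/G)\sim e^\sigma\tau$ as $\tau\downarrow0$.
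\end{itemize}
In every case, $\gamma=G(x_0+\tau)$ satisfies $\tau/\log(1/\tau)\lesssim\gamma\lesssim\tau$ for small $\tau$. Set $k=\lfloor\Lv/\log(2H^2)\rfloor$ and $\tau=c\sqrt{Ck/K}$, where $c>0$ is small and depends only on $\sigma$. Since $H\sqrt u$ is small, $H\gamma\le1/2$.

\paragraph{Construction of hard problem instances.}
Each layer consists of the states $[k]$ and an absorbing goal state, and $\rho$ is uniform on $[k]$. The only reward is one at the goal at step $H$. From state $i$ at step $h<H$, the process moves either to the goal or to state $i$. The risky action reaches the goal with probability $x_0+b_{h,i}\tau$, where the bits $b_{h,i}$ are unknown. The safe action reaches it with a fixed probability $x\in[x_0,x_0+\tau]$ for which $G(x)=\gamma/2$.

Let $\Pi_h$ contain the $2^k$ deterministic rules on $[k]$. Let $\cF_h$ contain every step-$h$ robust Q-function that arises from some bits and some policy in $\Pi$. This class is Bellman complete for each instance. The next-step value of state $i$ has the form $1-(1-\gamma/2)^m(1-\gamma)^n$ with $0\le m,n<H$. So a member of $\cF_h$ is determined by $(m,n,b_{h,i})$ for each $i$, and so is a choice of optimal multipliers. Hence $|\cF_h|\le(2H^2)^k\le e^{\Lv}$, and a dual class of the same size suffices. In the KL case, the worse next state has probability at least $e^{-\sigma}/2$, which gives both the floor and the ratio bound.

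Draw the data independently across steps. The distribution $\db_h$ puts mass $1/2$ on the goal and $1/(2k)$ on each other state, and it plays the risky action with probability $2/C$. The uncertainty sets preserve supports, so each state $i$ has occupancy at most $1/k$. Since $C\ge4$, Assumption~\ref{as:cover} holds.

\paragraph{Establishing the lower bound.}
Draw the bits uniformly. The expected number of risky samples at $(h,i)$ is $K/(Ck)$, and the two possible transitions are at Hellinger distance $\lesssim\tau$. For small $c$, changing one bit changes the distribution of the data by at most $1/2$ in total variation. As in the proof of Theorem~\ref{thm:lower}, with probability at least $1/7$, the mistake probability of $\widehat\pi$ averaged over $(h,i)$ exceeds $1/8$.

The robust value of state $i$ is $1-\prod_{h<H}(1-\gamma_h)$, where $\gamma_h\in[0,\gamma]$ is the policy's worst-case probability of reaching the goal at step $h$. Each partial derivative of this expression is at least $1-H\gamma\ge1/2$, and each mistake lowers $\gamma_h$ by $\gamma/2$. On the event above, the error is therefore at least $(H-1)\gamma/32$. Finally, $\tau\asymp\sqrt{u/\log(2H^2)}$ and $\log(2H^2)\lesssim\log(1/u)$, so $\gamma\gtrsim\sqrt u/\log^{3/2}(1/u)$.\qed

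\end{document}
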